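\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\specnorm}[1]{\Vert #1\Vert_{2\to2}}
\newcommand{\gennorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Res}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Edelman's law for fast two-round sketches\\ on every subspace of dimension up to $n/\mathrm{polylog}(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double sketch method recovers a low-rank matrix from two noisy sketches of equal size. Its sensitivity to noise is governed by the smallest singular value of an $r\times n$ sketching matrix restricted to an $r$-dimensional subspace, so there is no oversampling. We determine the limiting law of this singular value for the scrambled subsampled Fourier, cosine and Hadamard transforms, which use two fast transforms and two random signed permutations. As $n\to\infty$, uniformly over $r\le n/\log^{50}n$ and over all fixed subspaces, it agrees with the law found by Edelman for Gaussian matrices. The same holds for the joint law of the small singular values, with any fixed amount of oversampling. The signs are $\pm1$ in the real case and uniform phases in the complex case. For the complex case we also prove a non-asymptotic tail bound. We apply these results to the recovery of low-rank matrices from noisy structured sketches.
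\end{abstract}

\section{Introduction}

A matrix that is too large to store can often be reconstructed from its products with a few random vectors. Gaussian vectors give the sharpest guarantees, but they are expensive to store and to apply. Implementations therefore often use fast transforms instead, in the expectation that the outcome will be the same. This expectation is hardest to justify when the sketch has exactly as many rows as the subspace to be captured has dimensions.

That situation is built into the double sketch method of \cite{fazel,woolfe}. Because its two sketches have the same size $r$, the method inverts a \emph{square} matrix $SQ$, where $S$ is an $r\times n$ sketching matrix and $Q$ has $r$ orthonormal columns. With noise present, $SQ$ remains square however far $r$ exceeds the rank of the target. Ma, St\"oger and Zhu \cite{msz} proved that the method is robust for Gaussian $S$, using the exact laws of the smallest singular values of square Gaussian matrices and of truncated Haar matrices. They asked whether such an analysis is possible for subsampled Fourier and Hadamard transforms.

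In this work, we answer that question for the scrambled transform
\[
S=\sqrt n\,RF\Pi_2F\Pi_1
\]
of \cite{tyuc}. Here $F$ is a Fourier, cosine or Hadamard matrix, $\Pi_1,\Pi_2$ are random signed permutations, and $R$ selects $r$ random coordinates. Let $U$ be any fixed $n\times r$ matrix with orthonormal columns, and let $r\to\infty$ with $r\le n/\log^{50}n$. We show (Theorem \ref{thm:main}) that
\[
\Prob\Big(\sigma_{\min}(SU)\ge \frac{t}{\sqrt r}\Big)\longrightarrow
\begin{cases}
e^{-t^2}&\text{over $\mathbb C$, with uniform phases},\\
e^{-t-t^2/2}&\text{over $\mathbb R$, with signs $\pm1$}.
\end{cases}
\]
These are the Gaussian limits. No incoherence assumption is placed on $U$. By contrast, the usual one-round Hadamard sketch is singular with overwhelming probability on some subspaces (Remark \ref{rem:one}).

The main difficulty is the shortage of randomness. The matrix $SU$ has $r^2$ entries, while $S$ is generated by $O(n)$ random choices, and $n$ may be nearly as small as $r$. We therefore do not compare $SU$ with a Gaussian matrix entry by entry. We show instead that its small singular values approximately satisfy the identities given by Gaussian integration by parts, known as loop equations. We then use a maximum principle to show that the limiting equations have only one solution.

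\subsection{Structured sketching matrices}

The one-round subsampled randomized Hadamard transform embeds a $k$-dimensional subspace with $O((k+\log n)\log k)$ rows, and the factor $\log k$ is necessary \cite{tropp}. Whether a second round removes this factor was asked in \cite[Problem 5.6]{simons}. Yang \cite{yang} proved that two rounds give distortion $\varepsilon$ with $O(k/\varepsilon^2)$ rows. Other fast maps that are injective with $O(k)$ rows are analyzed in \cite{cemt}. These guarantees oversample by a constant factor, so they do not apply to $SQ$. Conditions under which structured sketches reach Gaussian accuracy in the randomized SVD are studied in \cite{yang2}.

Anderson and Farrell \cite{af} showed that Hadamard matrices combined with signed permutations can replace Haar matrices in limit theorems for the global spectrum. Such theorems do not control individual singular values.

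\subsection{The smallest singular value of a random matrix}

The Gaussian laws above are due to Edelman \cite{edelman}. Tao and Vu \cite{tv} extended them to matrices with independent entries. They also treated the joint law of the smallest singular values and a bounded difference between the two dimensions. Che and Lopatto \cite{cl} treated sparse and correlated models. Our theorem is an analogue of the Tao--Vu theorem for a fast transform, without a rate of convergence.

Several ingredients of the proof have precedents. Approximate integration by parts for resolvents goes back to \cite{kkp}, and induction over spectral scales is standard in proofs of local laws \cite{ey}. Bourgade and Huang \cite{bh} put forward the principle that loop equations characterize local statistics, in the bulk and at the soft edge. The differential equation we obtain is of the type satisfied by Bessel functions of matrix argument \cite{muirhead}. We use no theorem from these four works. The results that we do use are stated in the Appendix.

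\paragraph{Notations}
The field $\F$ is $\mathbb R$ or $\mathbb C$. We set $\beta=1$ in the first case, $\beta=2$ in the second, and $\theta=2/\beta-1$. A standard Gaussian variable $g\in\F$ has $\E|g|^2=1$ and $\E g^2=\theta$. For $N\in\F^{r\times k}$ with $k\le r$, the singular values are $\sigma_1\ge\dots\ge\sigma_k=\sigma_{\min}$, zeros included. We write $\specnorm{\cdot}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $N^\dagger$ for the pseudo-inverse. We assume $n\ge3$. The constants $C,c>0$ may change from line to line.

\paragraph{Organization of the paper}
Section \ref{sec:background} describes the model. Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them. Section \ref{sec:conclusion} discusses what remains open.

\section{Problem formulation and background}\label{sec:background}

Let $X_0\in\F^{n_1\times n_2}$ be a fixed target matrix. Given sketching matrices $S\in\F^{r\times n_1}$ and $\tilde S\in\F^{r\times n_2}$, the double sketch method observes $Y$ and $\tilde Y$ and returns $X$, where
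\begin{equation}\label{eq:model}
Y=SX_0+Z,\qquad \tilde Y=\tilde SX_0^*+\tilde Z,\qquad X=\tilde Y^*(S\tilde Y^*)^\dagger Y .
\end{equation}
The matrices $Z$ and $\tilde Z$ are noise. Suppose that $\tilde Y$ has rank $r$, and let the columns of $Q$ be an orthonormal basis of the range of $\tilde Y^*$. If $SQ$ is invertible, then $X=Q(SQ)^{-1}Y$. Hence the worst-case amplification of $Z$ is exactly $1/\sigma_{\min}(SQ)$. Since $Q$ depends on the data, we need to understand this quantity for an arbitrary subspace.

\begin{definition}[Scrambled sketch, see \cite{tyuc}]
A \emph{random signed permutation} is a product $\Pi=D\Sigma$. Here $\Sigma$ is a uniformly random permutation matrix, $D=\diag(z_1,\dots,z_n)$, and the $z_j$ are uniform on $\{z\in\F:|z|=1\}$, all independent.

Let $F\in\F^{n\times n}$ be unitary with $|F_{ij}|\le\sqrt{2/n}$. An $r\times n$ \emph{scrambled sketch} is $S=\sqrt n\,RF\Pi_2F\Pi_1$, where $\Pi_1,\Pi_2$ are random signed permutations, $R$ restricts to a uniformly random set of $r$ coordinates, and $R,\Pi_1,\Pi_2$ are independent.
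\end{definition}

The discrete Fourier, discrete cosine and Walsh--Hadamard matrices are admissible. For them, $S$ can be applied to a vector in $O(n\log n)$ operations. The normalization gives $SS^*=nI$, and also $\E S^*S=rI$ as for a standard Gaussian matrix.

For an $r\times r$ standard Gaussian matrix $G$ over $\F$, put
\[
\pi_r(t)=\Prob\big(\sigma_{\min}(G)\ge t/\sqrt r\big).
\]
Then $\pi_r(t)=e^{-t^2}$ over $\mathbb C$, and $\pi_r(t)\to e^{-t-t^2/2}$ over $\mathbb R$ as $r\to\infty$ (Lemma \ref{lem:edelman}).

\begin{remark}[The usual one-round transforms]\label{rem:one}
The map $\sqrt n\,RFD$ has no such behavior. Let $F$ be the Walsh--Hadamard matrix, let $r\in[2,n/2]$ be a power of two, and let $U$ consist of the first $r$ coordinate vectors. The rows of $FDU$ take $r$ values, each $n/r$ times. If no value has been repeated yet, each of the last $r/2$ sampled rows repeats one with probability at least $1/4$. Thus $RFDU$ is invertible with probability at most $(3/4)^{r/2}$. This is the coupon collector obstruction of \cite{tropp}. For the Fourier matrix, the same $U$ produces a random Vandermonde matrix; see \cite{tw} for the severe ill-conditioning of such matrices.
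\end{remark}

\section{Main results}\label{sec:main}

\subsection{The small singular values of a scrambled sketch}

For an injective matrix $N\in\F^{r\times k}$, define the sequence
\[
\xi(N)=\Big(\frac1{k\sigma_k(N)^2},\ \frac1{k\sigma_{k-1}(N)^2},\ \dots,\ \frac1{k\sigma_1(N)^2},\ 0,\ 0,\dots\Big)\in\ell_1 .
\]
Put $\xi(N)=0$ if $N$ is not injective.

\begin{theorem}[Gaussian law without oversampling]\label{thm:main}
Fix $\F$, an integer $p\ge0$, and a bounded continuous function $\varphi:\ell_1\to\mathbb R$. Let $k\ge1$ and $r=k+p\le n/\log^{50}n$. Let $S$ be an $r\times n$ scrambled sketch, let $U\in\F^{n\times k}$ be deterministic with orthonormal columns, and let $G\in\F^{r\times k}$ be standard Gaussian. As $n\to\infty$, uniformly in $F$, $k$ and $U$,
\[
\Prob(SU\text{ is injective})\to1\qquad\text{and}\qquad \E\varphi(\xi(SU))-\E\varphi(\xi(G))\to0 .
\]
In particular, for $p=0$,
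\begin{equation}\label{eq:edelman}
\sup_{t>0}\Big|\Prob\big(\sigma_{\min}(SU)\ge t/\sqrt r\big)-\pi_r(t)\Big|\to0 .
\end{equation}
\end{theorem}

Convergence in $\ell_1$ covers the joint law of any fixed number of the smallest singular values. It also covers $\|(SU)^\dagger\|_F^2/k$, which determines the mean square response to white noise.

\begin{remark}
Padding with zeros removes the restriction on $r$ at a polylogarithmic cost. For any $r\le n$, take the first $n$ columns of a scrambled sketch in a dimension $n'=O(n+r\log^{50}n)$ with $r\le n'/\log^{50}n'$. The conclusions of Theorem \ref{thm:main} hold for this matrix, although its rows are no longer orthogonal.
\end{remark}

Theorem \ref{thm:main} follows from a statement that involves no transform. It says that one signed permutation suffices when both subspaces are far from all small coordinate subspaces.

\begin{definition}
A matrix with $n$ rows and orthonormal columns is \emph{$(r,K)$-spread}, where $K\ge1$, if every submatrix formed by $r$ of its rows has spectral norm at most $\sqrt{Kr/n}$.
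\end{definition}

\begin{theorem}[Spread subspaces]\label{thm:spread}
Fix $\F$ and $p\ge0$. Consider any sequence of deterministic $(r,K)$-spread matrices $A\in\F^{n\times r}$ and $B\in\F^{n\times k}$ with $k\ge1$, $r=k+p$, $n\to\infty$ and
\begin{equation}\label{eq:range}
K^6\,\frac rn\,\log^{25}n\to0 .
\end{equation}
Let $\Pi$ be a random signed permutation and let $G\in\F^{r\times k}$ be standard Gaussian. Then $\sqrt nA^*\Pi B$ is injective with probability tending to one, and
\[
\E\varphi\big(\xi(\sqrt nA^*\Pi B)\big)-\E\varphi(\xi(G))\to0
\]
for every bounded continuous $\varphi:\ell_1\to\mathbb R$.
\end{theorem}

\subsection{A non-asymptotic bound}

Over $\mathbb C$, we also have a bound for finite $n$ that allows any amount of oversampling.

\begin{theorem}[Tail bound]\label{thm:tail}
There are absolute constants $C,c>0$ with the following property. Let $\F=\mathbb C$ and $1\le k\le r\le cn/\log^{17}n$. Let $S$ be an $r\times n$ scrambled sketch, and let $U\in\mathbb C^{n\times k}$ be deterministic with orthonormal columns. For every $\delta>0$, with probability at least $1-\delta-3n^{-10}$, the matrix $SU$ is injective and
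\[
\|(SU)^\dagger\|_F\le\frac{C\log^4n}{\delta}\sqrt{\frac{k}{r-k+1}} .
\]
\end{theorem}

For comparison, a complex Gaussian matrix with $r>k$ has $\E\|G^\dagger\|_F^2=k/(r-k)$.

\subsection{Application to recovery from noisy sketches}

\begin{corollary}[Robust recovery and approximation]\label{cor:recovery}
In \eqref{eq:model}, let $S$ be a scrambled sketch with $r\le n_1/\log^{50}n_1$. Assume that $\tilde Y$ is independent of $S$ and has rank $r$ almost surely. The noise $Z$ is arbitrary. Put $N=(I-QQ^*)X_0$, and let $\gennorm{\cdot}$ be a unitarily invariant norm. Below, $o(1)$ depends only on $n_1$ and tends to zero as $n_1\to\infty$.
\begin{enumerate}
\item For $t>0$, with probability at least $\pi_r(t)-o(1)$,
\[
\gennorm{X-X_0}\le\frac{\sqrt r}{t}\big(\sqrt{n_1}\,\gennorm{N}+\gennorm{Z}\big).
\]
\item For $t,\delta>0$, with probability at least $\pi_r(t)-\delta-o(1)$,
\[
\|X-X_0\|_F\le\Big(1+\frac{r}{t\sqrt\delta}\Big)\|N\|_F+\frac{\sqrt r}{t}\|Z\|_F .
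\]
\item Suppose that $X_0$ has rank $r_0\le r$ and right singular vectors $V_0\in\F^{n_2\times r_0}$. If $\tilde SV_0$ is injective, then $\gennorm{N}\le\gennorm{\tilde Z}/\sigma_{\min}(\tilde SV_0)$.
\end{enumerate}
\end{corollary}

Over $\mathbb C$, take $t^2=\log(1/(1-\epsilon))$. Parts 1 and 3 then give, with probability at least $1-\epsilon-o(1)$,
\[
\gennorm{X-X_0}\le\frac{\sqrt{rn_1}\,\gennorm{\tilde Z}}{\sqrt\epsilon\,\sigma_{\min}(\tilde SV_0)}+\frac{\sqrt r\,\gennorm{Z}}{\sqrt{\log(1/(1-\epsilon))}} .
\]
The factors contributed by $S$ are asymptotically those of the Gaussian bound in \cite[Theorem 2]{msz}. By \eqref{eq:edelman}, the coefficient of $\gennorm Z$ cannot be improved for worst-case $Z$.

The matrix $\tilde S$ may be scrambled as well. In their respective ranges of $r$, Theorem \ref{thm:main} controls $\sigma_{\min}(\tilde SV_0)$ when $r-r_0$ is fixed, and Theorem \ref{thm:tail} gives a lower bound for any $r\ge r_0$. For $r$ much larger than $r_0$, the embedding bounds of \cite{tropp} are stronger.

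\section{Proof of main results}\label{sec:proof}

After conditioning on everything but the signs of $\Pi_2$, the matrix $SU$ is a sum of $n$ rank-one matrices with independent signs. We integrate by parts in these signs. Two properties of the rank-one matrices make this possible.

First, all but $2r$ of the signs have a small effect on the resolvent, and the exceptional ones contribute a negligible amount. Second, the fourth-order sums produced by integration by parts take their Gaussian values once the exceptional terms are removed. Both properties rest on estimates that hold \emph{uniformly over all directions}. For this reason we need no information about the singular vectors of $SU$.

\subsection{Two uniform estimates}

\begin{lemma}\label{lem:spread}
Let $k\le r\le n$ with $n$ large, and let $U\in\F^{n\times k}$ have orthonormal columns. With probability at least $1-2n^{-10}$, both $F^*R^*$ and $F\Pi_1U$ are $(r,C\log^4n)$-spread.
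\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of unit vectors with at most $r$ nonzero entries. For $V\in\{F,F^*\}$ and $\ell\in[0,1]^n$, put
\[
\omega_V(\ell)=\sup_{v\in\mathcal S}\sum_j\ell_j|(Vv)_j|^2\le1 .
\]
Draw $\lceil Cr\log^4n\rceil$ independent uniform indices. On the event of Lemma \ref{lem:rip}, the lower isometry bound forces at least $r$ of them to be distinct. The first $r$ distinct terms of an infinite sequence of such indices form a uniform $r$-set $I$. Hence
\begin{equation}\label{eq:omega}
\omega_V(\mathbf 1_I)\le C\frac rn\log^4n\quad\text{with probability at least }1-n^{-\log^3n}.
\end{equation}
For $V=F$, this is the claim about $F^*R^*$.

Let $\ell$ be the vector of squared row norms of $U$, and write $\Pi_1=D\Sigma$. Since $\ell\in[0,1]^n$ and $\sum_j\ell_j\le r$, the vector $\ell$ lies entrywise below a convex combination of indicators of $r$-sets. The function $\omega_{F^*}$ is convex and monotone. So \eqref{eq:omega} bounds the $L_{\log n}$ norm of $\omega_{F^*}(\Sigma\ell)$ by $C(r/n)\log^4n$. Now
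\[
(F\Pi_1U)^*v=(\Sigma U)^*\diag(F^*v)\,\bar z,\qquad
\sup_{v\in\mathcal S}\|(\Sigma U)^*\diag(F^*v)\|_F^2=\omega_{F^*}(\Sigma\ell).
\]
Apply Lemma \ref{lem:chaos} conditionally on $\Sigma$. It shows that $\sup_{v\in\mathcal S}\|(F\Pi_1U)^*v\|_2$ has $L_{\log n}$ norm at most $C\sqrt{r/n}\log^2n$. Markov's inequality completes the proof.
\end{proof}

From now on, $A\in\F^{n\times r}$ and $B\in\F^{n\times k}$ are $(r,K)$-spread, $k\le r$, and $\Pi=D\Sigma$. Let $a_j^*$ and $b_j^*$ be the $j$th rows of $\sqrt nA$ and $\sqrt n\Sigma B$. Then $\frac1n\sum_ja_ja_j^*=I$. For a positive semidefinite $H$ with $\tr H\le1$, spreadness gives
\begin{equation}\label{eq:few}
\sum_{j\in I}a_j^*Ha_j\le Kr\quad\text{whenever }|I|\le r,\qquad\text{and hence}\qquad \#\{j:a_j^*Ha_j>K\}<r .
\end{equation}
The same statements hold for the $b_j$.

Let $\chi$ be the nearest-point projection onto $\{w\in\F:|w|\le\sqrt K\}$, and put
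\[
\delta_0=K^2\sqrt{\frac{r\log n}{n}} .
\]

\begin{lemma}[Decoupling]\label{lem:decouple}
With probability at least $1-n^{-10}$ over $\Sigma$, the following statements hold with absolute implied constants.
\begin{enumerate}
\item For all unit vectors $u,u'\in\F^r$ and $v,v'\in\F^k$,
\[
\frac1n\sum_{j=1}^n\chi(u^*a_j)\chi(a_j^*u')\chi(v^*b_j)\chi(b_j^*v')=(u^*u')(v^*v')+O(\delta_0).
\]
\item Let $H,H'$ be any matrices over $\F$ of the appropriate sizes with nuclear norm at most $1$. Let $J\subset\{1,\dots,n\}$ omit at most $2r$ indices. Each of the identities
\[
\frac1n\sum_{j\in J}(a_j^*Ha_j)(b_j^*H'b_j)=\tr H\,\tr H'+O(\delta_0),\qquad
\frac1n\sum_{j\in J}(b_j^*Ha_j)\overline{(b_j^*H'a_j)}=\tr(HH'^*)+O(\delta_0)
\]
holds provided that both factors in its summands have modulus at most $4K$ for all $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:few}, every unit vector $u$ satisfies
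\begin{equation}\label{eq:trunc}
\frac1n\sum_j|u^*a_j-\chi(u^*a_j)|^2\le\frac{Kr}{n},
\end{equation}
and likewise for the $b_j$.

Fix $u,u',v,v'$. The mean over $\Sigma$ of the average in part 1 is the product of an average over the $a_j$ and an average over the $b_j$. By \eqref{eq:trunc}, it equals $(u^*u')(v^*v')+O(\sqrt{Kr/n})$. A transposition changes the average by at most $4K^2/n$. Apply Lemma \ref{lem:maurey} to its real and imaginary parts. For a large enough $C$, a deviation above $C\delta_0$ has probability at most $n^{-10}(3n)^{-8r}$.

Each of the four spheres has a $1/n$-net of size at most $(3n)^{2r}$, and the average is $K^{3/2}$-Lipschitz in each vector. A union bound proves part 1.

For part 2, expand $H$ and $H'$ by their singular value decompositions. Each factor becomes a combination of products of two linear forms, with nonnegative weights of total at most $1$. Truncate it by applying $\chi$ to every linear form. A truncated factor has modulus at most $K$. By \eqref{eq:trunc} and the Cauchy--Schwarz inequality, its distance from the original factor, averaged over $j$, is at most $2\sqrt{Kr/n}$.

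Truncating both factors on $J$ therefore costs $O(K\sqrt{Kr/n})$. Restoring the omitted indices then costs at most $2K^2r/n$. Both errors are $O(\delta_0)$, and part 1 applies to the result term by term.
\end{proof}

\subsection{An approximate loop equation}

Fix a permutation $\Sigma$ for which the conclusions of Lemma \ref{lem:decouple} hold. Only the signs $z_j$ remain random. Put $p=r-k$, $h=\sqrt{k/n}$, and
\[
M=\sqrt{kn}\,A^*\Pi B=h\sum_{j=1}^nz_ja_jb_j^* .
\]
Let $\mu_1\le\dots\le\mu_k$ be the eigenvalues of $M^*M$. When $\mu_1>0$, the nonzero entries of $\xi(\sqrt nA^*\Pi B)$ are the numbers $1/\mu_l$.

For $x,y>0$, define $\Res_x=(M^*M+x)^{-1}$, $\tilde\Res_x=(MM^*+x)^{-1}$, and
\begin{align*}
\Psi(x)&=\sum_l\log(\mu_l+x), & s(x)&=\sum_l\frac1{\mu_l+x},\\
q(x,y)&=\sum_l\frac{\mu_l}{(\mu_l+x)(\mu_l+y)}, & T(x)&=\tr\tilde\Res_x^{1/2}=\frac p{\sqrt x}+\sum_l\frac1{\sqrt{\mu_l+x}} .
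\end{align*}
Note that $0\le q(x,y)\le s(x)$.

We first record the effect of changing one sign. Regard $z_j$ as a complex variable, also when $\F=\mathbb R$, and let $\partial,\bar\partial$ be its Wirtinger derivatives. Put
\[
\mathcal G_x=\left[\begin{pmatrix}0&M\\M^*&0\end{pmatrix}-\mathrm i\sqrt x\right]^{-1}
=\begin{pmatrix}\mathrm i\sqrt x\,\tilde\Res_x&M\Res_x\\ \Res_xM^*&\mathrm i\sqrt x\,\Res_x\end{pmatrix},
\qquad
g_j(x)=h\begin{pmatrix}a_j&0\\0&b_j\end{pmatrix}^{\!*}\mathcal G_x\begin{pmatrix}a_j&0\\0&b_j\end{pmatrix}.
\]
By the resolvent identity, adding $w$ to $z_j$ changes the $2\times2$ matrix $g=g_j(x)$ according to
\begin{equation}\label{eq:update}
g\ \longmapsto\ \left[I+g\begin{pmatrix}0&w\\\bar w&0\end{pmatrix}\right]^{-1}g .
\end{equation}
Define
\[
\gamma_j(x)=g_{21}=h\,b_j^*\Res_xM^*a_j,\qquad
\rho_j(x)=-g_{11}g_{22}=h^2x\,(a_j^*\tilde\Res_xa_j)(b_j^*\Res_xb_j).
\]
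Differentiating the log-determinant and \eqref{eq:update} gives
\begin{equation}\label{eq:derivs}
\partial\Psi=\gamma_j,\qquad\bar\partial\Psi=\bar\gamma_j,\qquad\partial\gamma_j=-\gamma_j^2,\qquad\bar\partial\gamma_j=\rho_j .
\end{equation}
We also have the exact identity
\begin{equation}\label{eq:euler}
\sum_jz_j\gamma_j(x)=\tr(\Res_xM^*M)=k-xs(x).
\end{equation}

A \emph{test function} is a quantity $\Phi=f(\Psi(x_1),\dots,\Psi(x_d))$, with $x_1,\dots,x_d>0$, that has two properties. First, $\Phi\le1$ for every matrix $M$. Second, $f$ is a positive $C^2$ function whose first and second partial derivatives are bounded in modulus by $Lf$ for some constant $L$. For $x\in\{x_1,\dots,x_d\}$, put
\begin{equation}\label{eq:L}
\mathcal L=\Phi\Big(xs(x)^2+ps(x)-\theta q(x,x)-1+\frac{xs(x)}k\Big)+\frac2\beta\sum_{i=1}^df_i\,q(x,x_i),
\end{equation}
where $f_i$ is the $i$th partial derivative of $f$ at $(\Psi(x_1),\dots,\Psi(x_d))$.

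\begin{lemma}[Loop equation]\label{lem:loop}
Let $\Lambda\ge1$ satisfy $\delta_1:=K\Lambda^3\delta_0\le1/4$. Put $y=\min_ix_i$ and $\mathcal E=\{T(y)\le\Lambda\}$. Then
\[
\big|\E[\mathbf 1_{\mathcal E}\mathcal L]\big|\le C\big(\delta_1\E\Phi+n\,\Prob(\mathcal E^c)\big),
\]
where $C$ depends only on $d$, $L$ and $p$. If instead $M=\sqrt k\,G$ with $G$ standard Gaussian, then $\E\mathcal L=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the regular indices.} Put $\varepsilon=hK\Lambda\le\delta_1$. Let $J$ be the set of indices $j$ such that $\max_i\specnorm{g_j(x_i)}\le2\varepsilon$ when $z_j$ is replaced by $0$. The event $\{j\in J\}$ does not depend on $z_j$. By \eqref{eq:update},
\begin{equation}\label{eq:regular}
j\in J\quad\Longrightarrow\quad\max_i\specnorm{g_j(x_i)}\le4\varepsilon\quad\text{for every value }|z_j|\le1 .
\end{equation}

Put $\alpha_j=\max(a_j^*\tilde\Res_y^{1/2}a_j,\ b_j^*\Res_y^{1/2}b_j)$. The matrix $\mathcal G_{x_i}$ is normal, and its absolute value is at most $\diag(\tilde\Res_y^{1/2},\Res_y^{1/2})$. Therefore $\specnorm{g_j(x_i)}\le h\alpha_j$. By \eqref{eq:update} again, $\alpha_j\le K\Lambda$ implies $j\in J$.

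On $\mathcal E$, we may apply \eqref{eq:few} to $\tilde\Res_y^{1/2}/\Lambda$ and $\Res_y^{1/2}/\Lambda$. This gives
\begin{equation}\label{eq:exceptional}
|J^c|\le2r,\qquad\sum_{j\notin J}|\gamma_j(x)|\le h\sum_{j\notin J}\alpha_j\le4hK\Lambda r=O(k\delta_1),
\end{equation}
where we used $r\le(p+1)k$.

\emph{Step 2: integration by parts.} Fix the signs other than $z_j$, and suppose that $j\in J$. Regard $\Theta=\Phi\,\gamma_j(x)$ as a function of $z_j$ on the unit disc. By \eqref{eq:derivs} and \eqref{eq:regular}, $\Phi$ varies by at most a constant factor on this disc.

By \eqref{eq:update}, every second derivative of $\Theta$ is a sum of boundedly many terms. Each term is $f$ or a partial derivative of $f$ of order at most two, times three entries of the matrices $g_j(x_i)$. So the second derivatives are $O(\varepsilon^3\Phi)$.

Let $\E_j$ be the expectation over $z_j$. Since $\E z_j=0$, $|z_j|=1$ and $\E z_j^2=\theta$, Taylor's formula at $0$ yields
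\[
\E_j[z_j\Theta]=(\bar\partial+\theta\partial)\Theta\big|_{z_j=0}+O(\varepsilon^3\E_j\Phi)
=\E_j[(\bar\partial+\theta\partial)\Theta]+O(\varepsilon^3\E_j\Phi).
\]
Multiply by $\mathbf 1_{\{j\in J\}}$, take expectations and sum over $j$. We have $n\varepsilon^3\le k\delta_1$. If $\theta=1$, then $\F=\mathbb R$ and the $\gamma_j$ are real. Thus \eqref{eq:derivs} gives, for both fields,
\begin{equation}\label{eq:stein}
\E\sum_{j\in J}\Phi z_j\gamma_j(x)
=\E\sum_{j\in J}\Big[\Phi\big(\rho_j(x)-\theta|\gamma_j(x)|^2\big)+\frac2\beta\sum_if_i\,\gamma_j(x)\overline{\gamma_j(x_i)}\Big]+O(k\delta_1\E\Phi).
\end{equation}

\emph{Step 3: evaluating the sums.} By \eqref{eq:regular}, both sums in \eqref{eq:stein} are always $O(n)$. So the event $\mathcal E^c$ contributes $O(n\Prob(\mathcal E^c))$.

On $\mathcal E$, the left sum is $\Phi\,(k-xs(x)+O(k\delta_1))$ by \eqref{eq:euler} and \eqref{eq:exceptional}. Also on $\mathcal E$, the matrices $\sqrt x\,\tilde\Res_x$, $\sqrt x\,\Res_x$ and $\Res_{x_i}M^*$ have nuclear norm at most $\Lambda$. After division by $\Lambda$, the associated forms are bounded on $J$ by $4\varepsilon/(h\Lambda)=4K$. Part 2 of Lemma \ref{lem:decouple} and $h^2n=k$ now give
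\[
\sum_{j\in J}\rho_j(x)=k\big(xs(x)^2+ps(x)+O(\delta_1)\big),\qquad
\sum_{j\in J}\gamma_j(x)\overline{\gamma_j(x_i)}=k\big(q(x,x_i)+O(\delta_1)\big).
\]
Insert these into \eqref{eq:stein} and divide by $k$.

In the Gaussian case, $M$ has the same form with $h=\sqrt k$, standard Gaussian $z_j$, and $(a_j,b_j)$ running over all pairs of coordinate vectors. The identity $\E[z_j\Theta]=\E[(\bar\partial+\theta\partial)\Theta]$ is then exact. The last two displayed identities are also exact when the sums run over all indices. Hence $\E\mathcal L=0$.
\end{proof}

\subsection{Counting the small singular values}

To use Lemma \ref{lem:loop}, we must show that $\mathcal E$ is very likely. In this subsection and the next, $p$ is fixed, \eqref{eq:range} holds, and $n$ is large. Constants may depend on $p$.

\begin{lemma}\label{lem:apriori}
There is $\Lambda_0=O(\log^4n)$ such that $\Prob(T(1)>\Lambda_0)\le n^{-10}$. Moreover,
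\begin{equation}\label{eq:moment}
\E s(x)^3\le Cx^{-3/2}\qquad\text{for all }x\ge1 .
\end{equation}
The bound \eqref{eq:moment} also holds for $M=\sqrt k\,G$.
\end{lemma}

\begin{proof}
Put $m(x)=xs(x)\le k$, $l_*=\lceil\log_2n\rceil$, and $\Lambda_0=2(p+1+4l_*\log^3n)$. For $\Lambda=\Lambda_0$, condition \eqref{eq:range} says that $\delta_1\to0$.

We claim that for $x\ge1$ and $t>0$,
\begin{equation}\label{eq:step}
\Prob(m(x)\ge2t)\le5e^{4\sqrt x-t}+Cn\,\Prob(T(x)>\Lambda_0).
\end{equation}
We may assume $t\ge4\sqrt x$. Write $m=m(x)$, and use the test function
\[
\Phi=\phi\big(\Psi(2x)-\Psi(x)\big),\qquad\phi(w)=\frac1{1+e^{t-w}} .
\]
Here $0\le\phi'\le\phi$ and $|\phi''|\le\phi$. Since $xq(x,x)\le m$, formula \eqref{eq:L} gives $x\mathcal L\ge\Phi\,(m^2-3m-x)$. Apply Lemma \ref{lem:loop}, with $n$ so large that $C\delta_1\le1$. We obtain
\[
\E\big[\mathbf 1_{\mathcal E}\,\Phi\,(m^2-3m-2x)\big]\le Cnx\,\Prob(\mathcal E^c),\qquad\mathcal E=\{T(x)\le\Lambda_0\}.
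\]
The factor $m^2-3m-2x$ is always at least $-5x$, and it is at least $2x$ when $m\ge4\sqrt x$. Further, $m/2\le\Psi(2x)-\Psi(x)\le m$. So $\Phi\le e^{4\sqrt x-t}$ when $m<4\sqrt x$, and $\Phi\ge1/2$ when $m\ge2t$. This proves \eqref{eq:step}.

Next, for $0\le l\le l_*$,
\begin{equation}\label{eq:dyadic}
T(4^l)\le p+1+4\sum_{i=l}^{l_*}2^{-i}m(4^i).
\end{equation}
Indeed, the eigenvalues above $4^{l_*}$ contribute at most $1$ in total. For any other eigenvalue $\mu$, take the least $i\ge l$ with $\mu\le4^i$. Then $(\mu+4^l)^{-1/2}\le2^{1-i}$ and $4^i/(\mu+4^i)\ge1/2$.

Let $\mathcal E_l$ be the event that $m(4^i)\le2^i\log^3n$ for all $l\le i\le l_*$. The event $\mathcal E_{l_*}$ always holds. On $\mathcal E_{l+1}$, inequality \eqref{eq:dyadic} gives $T(4^l)\le2T(4^{l+1})\le\Lambda_0$. Taking $x=4^l$ and $t=2^{l-1}\log^3n$ in \eqref{eq:step}, we find
\[
\Prob(\mathcal E_l^c)\le5e^{-(\log^3n)/4}+Cn\,\Prob(\mathcal E_{l+1}^c).
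\]
After at most $l_*$ iterations,
\[
\Prob(T(1)>\Lambda_0)\le\Prob(\mathcal E_1^c)\le\exp\big(C\log^2n-\tfrac14\log^3n\big)\le n^{-10}.
\]
As $T$ is decreasing, the last term of \eqref{eq:step} is therefore at most $Cn^{-9}$ for all $x\ge1$. Integrating this tail bound and using $m\le n$ proves \eqref{eq:moment}. In the Gaussian case, the same argument gives \eqref{eq:step} without its last term, and hence \eqref{eq:moment}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spread}}

It suffices to prove the theorem conditionally on an arbitrary sequence of permutations satisfying Lemma \ref{lem:decouple}. The convergence is then uniform over such permutations, and the others have probability at most $n^{-10}$. Steps 1 to 3 apply both to our matrix $M$ and to $\sqrt k\,G$.

\medskip\noindent\emph{Step 1: passing to a limit.}
Put $\nu_l=1/(1+\mu_l)$ for $l\le k$, and $\nu_l=0$ for $l>k$. Then $\nu$ is a nonincreasing sequence in $[0,1]$ with $\sum_l\nu_l=s(1)$. For $x\ge1$,
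\[
\#\{l:\mu_l<x\}\le2xs(x),\qquad\sum_{\mu_l\ge x}\nu_l\le2s(x).
\]
By \eqref{eq:moment}, it follows that $\Prob(\sum_{l>x}\nu_l>\eta)\le C/(\eta\sqrt x)$ for $0<\eta<1$. So the laws of $\nu$ are tight in $\ell_1$.

Given any subsequence, pass to a further one along which $1/k\to\kappa\in[0,1]$ and $\nu$ converges in law in both models. For a limiting sequence, define $\mu_l=1/\nu_l-1\in[0,\infty]$, and omit infinite values from sums and products.

The quantities $s(x)$, $q(x,y)$ and $\Psi(x)-\Psi(y)$ have the form $\sum_l\psi(\nu_l)$, where $\psi$ is Lipschitz on $[0,1]$ and $\psi(0)=0$. They are therefore continuous functions of $\nu$. We use the test functions $\Phi=1$ and
\[
\Phi_y=\exp\Big(\frac\beta2\sum_{i=1}^d\big(\Psi(y)-\Psi(x_i)\big)\Big),\qquad0<y<\min_ix_i ,
\]
with all arguments fixed.

Since $T(y)\le\max(1,y^{-1/2})\,T(1)$, we can apply Lemma \ref{lem:loop} with $\Lambda$ a fixed multiple of $\Lambda_0$. Its error tends to zero by \eqref{eq:range} and Lemma \ref{lem:apriori}. Also, $|\mathcal L|$ is at most a fixed multiple of $1+s(1)^2$, which is uniformly integrable by \eqref{eq:moment}. Hence both limits satisfy $\E s(1)^3<\infty$ and the exact equations $\E\mathcal L=0$, with $1/k$ replaced by $\kappa$.

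\medskip\noindent\emph{Step 2: no eigenvalue at zero.}
We now work with either limit. The equation for $\Phi=1$ implies $\E[xs(x)^2]\le1+\E q(x,x)$. Since $\int_0^1q(x,x)\,dx\le s(1)$, we get
\[
\E\int_0^1xs(x)^2\,dx<\infty .
\]
If $\mu_1=0$, the integrand is at least $1/x$. Thus $\mu_1>0$ almost surely, and consequently $\sum_l1/\mu_l<\infty$.

\medskip\noindent\emph{Step 3: a differential equation.}
Define
\[
\Phi_0=\prod_{i=1}^d\prod_l\Big(1+\frac{x_i}{\mu_l}\Big)^{-\beta/2},\qquad u_d(x_1,\dots,x_d)=\E\Phi_0,\qquad u_0=1 .
\]
Write $\partial_i=\partial/\partial x_i$ and $s_i=s(x_i)$. Then
\begin{equation}\label{eq:dPhi}
\partial_i\Phi_0=-\frac\beta2s_i\Phi_0,\qquad
\partial_1^2\Phi_0=\frac{\beta^2}4\Big(s_1^2-\frac2\beta s'(x_1)\Big)\Phi_0 .
\end{equation}
The function $u_d$ is symmetric and takes values in $[0,1]$. By dominated convergence and $|s'|\le s^2$, it is continuous on $[0,\infty)^d$ and $C^2$ on $(0,\infty)^d$. Setting one argument to zero gives $u_{d-1}$.

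Take the equation for $\Phi_y$ at $x=x_1$, and let $y\to0$. By Step 2, $\Phi_y\to\Phi_0$ and $q(x_1,y)\to s_1$. Dominated convergence gives
\begin{equation}\label{eq:limitloop}
\E\,\Phi_0\Big[x_1s_1^2+(p+\kappa x_1)s_1-\theta q(x_1,x_1)-1+\sum_{i=1}^d\big(s_1-q(x_1,x_i)\big)\Big]=0 .
\end{equation}
From the definitions,
\[
s_1-q(x_1,x_i)=-x_i\,\frac{s_1-s_i}{x_1-x_i},
\]
where the quotient means $s'(x_1)$ if $x_i=x_1$. In particular, $q(x_1,x_1)=s_1+x_1s'(x_1)$.

Multiply \eqref{eq:limitloop} by $\beta^2/4$, and use \eqref{eq:dPhi} and $1+\theta=2/\beta$. We find that $u=u_d$ satisfies
\begin{equation}\label{eq:pde}
x_1\partial_1^2u-\frac\beta2(p-\theta+\kappa x_1)\,\partial_1u+\frac\beta2\sum_{i=2}^dx_i\,\mathcal D_iu=\frac{\beta^2}4u
\end{equation}
on $(0,\infty)^d$, where
\[
\mathcal D_iu=\frac{\partial_1u-\partial_iu}{x_1-x_i}\quad\text{if }x_i\ne x_1,\qquad
\mathcal D_iu=\tfrac12(\partial_1-\partial_i)^2u\quad\text{if }x_i=x_1 .
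\]

\medskip\noindent\emph{Step 4: uniqueness.}
We show by induction on $d$ that $u_d$ is the same for the two limits. Let $w$ be the difference of the two functions. It is bounded and continuous, it solves \eqref{eq:pde}, and by induction it vanishes on the boundary of $[0,\infty)^d$.

For $\eta>0$, the function $w-\eta\sum_ix_i$ attains its maximum on $[0,\infty)^d$. If it does so on the boundary, the maximum is at most $0$. At an interior maximum, $\partial_iw=\eta$ for all $i$ and the Hessian of $w$ is negative semidefinite. So $\partial_1^2w\le0$ and $\mathcal D_iw\le0$ there, and \eqref{eq:pde} gives
\[
\frac{\beta^2}4w\le-\frac\beta2(p-\theta+\kappa x_1)\,\eta\le\frac\beta2\eta .
\]
In both cases, $w-\eta\sum_ix_i\le2\eta$ everywhere. Letting $\eta\to0$ gives $w\le0$. Exchanging the two limits gives $w=0$.

The arguments of $u_d$ may be repeated. Hence the functions $u_d$ give all joint moments of the $[0,1]$-valued variables $\prod_l(1+x/\mu_l)^{-\beta/2}$, $x>0$. They therefore determine the law of the entire function $\prod_l(1+x/\mu_l)$, and so the law of its zeros. Thus the two limits of $\nu$ have the same law.

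By Step 2, this law gives no mass to the closed set $\{\nu_1=1\}$. So the probability that $M$ is not injective tends to zero. Off that set, $\xi=(\nu_l/(1-\nu_l))_l$ is a continuous function of $\nu$ with values in $\ell_1$. Hence $\xi$ has the same limit law in both models. Since the initial subsequence was arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $SU=\sqrt nA^*\Pi_2B$ with $A=F^*R^*$ and $B=F\Pi_1U$. By Lemma \ref{lem:spread}, with probability at least $1-2n^{-10}$ both matrices are $(r,K)$-spread for $K=C\log^4n$. The left side of \eqref{eq:range} is then $O(1/\log n)$.

Condition on $R$ and $\Pi_1$, and apply Theorem \ref{thm:spread}. That theorem holds along every admissible sequence, so the convergence is uniform.

For $p=0$, every subsequential limit law of $\sqrt r\,\sigma_{\min}(G)$ is an atomless law on $(0,\infty)$. This is clear for bounded $r$, and follows from Lemma \ref{lem:edelman} for $r\to\infty$. Distribution functions converge uniformly to such a limit, which gives \eqref{eq:edelman}. \qed

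\subsection{Proof of Theorem \ref{thm:tail}}

Take $A$, $B$ and $K=C\log^4n$ as above. Condition on the events of Lemmas \ref{lem:spread} and \ref{lem:decouple}, which fail with probability at most $3n^{-10}$. Then $M=\sqrt k\,SU$. Now $p=r-k$ is arbitrary. We replace Taylor's formula by an exact average over one phase, in the spirit of Wegner's estimate \cite{wegner}.

Fix $x>0$, and consider $\Delta=\det(M^*M+x)$ as a function of $z_j$. By the Cauchy--Binet formula, $\Delta$ is the sum of the squared moduli of the $k\times k$ minors of $\binom{M}{\sqrt xI}$. Each minor is affine in $z_j$, because $a_jb_j^*$ has rank at most one. Hence $\Delta=\|v_0+z_jv_1\|_2^2$ for some vectors $v_0,v_1$. Put
\[
e=\|v_1\|_2^2-\|v_0\|_2^2,\qquad\Gamma=\|v_0\|_2^2\|v_1\|_2^2-|v_0^*v_1|^2 .
\]
By \eqref{eq:derivs}, on the unit circle $\rho_j=\Gamma/\Delta^2$ and $\operatorname{Re}(z_j\gamma_j)=\frac12+\frac e{2\Delta}$. Integration over the circle gives $\E_j[1/\Delta]=(e^2+4\Gamma)^{-1/2}$. Therefore $w_j=\E_j\operatorname{Re}(z_j\gamma_j)$ lies in $[0,1]$, and
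\[
\E_j\sqrt{\rho_j}=\sqrt{w_j(1-w_j)} .
\]
By \eqref{eq:euler}, $\sum_j\E w_j\le k$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:upper}
\E\sum_j\sqrt{\rho_j}\le\sqrt{kn}.
\end{equation}

If $c$ is small enough, the error in part 1 of Lemma \ref{lem:decouple} is at most $1/2$. Then all unit vectors $u,v$ satisfy
\[
\frac1n\sum_j|u^*a_j||v^*b_j|\ge\frac1{Kn}\sum_j|\chi(u^*a_j)|^2|\chi(v^*b_j)|^2\ge\frac1{2K}.
\]
Expand $\tilde\Res_x$ and $\Res_x$ in eigenvectors and use the concavity of the square root. This gives
\[
\sum_j\sqrt{\rho_j}\ge\frac{hn}{2K}\big(x\tr\tilde\Res_x\,\tr\Res_x\big)^{1/2}=\frac{\sqrt{kn}}{2K}\Big(\frac{m(m+p)}x\Big)^{1/2},\qquad m=xs(x).
\]
Together with \eqref{eq:upper}, we obtain $\E\sqrt{m(m+p)/x}\le2K$.

Take $x=(p+1)/t^2$. If $\sum_l1/\mu_l\ge1/x$, which includes the case $\mu_1=0$, then $m\ge1/2$ and so $m(m+p)/x\ge t^2/4$. By Markov's inequality, this event has probability at most $4K/t$. Outside it, $SU$ is injective and
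\[
\|(SU)^\dagger\|_F^2=k\sum_l\frac1{\mu_l}\le\frac{t^2k}{p+1}.
\]
Choosing $t=4K/\delta$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:recovery}}

Condition on $\tilde Y$. By \eqref{eq:edelman}, $\sigma_{\min}(SQ)\ge t/\sqrt r$ with probability at least $\pi_r(t)-o(1)$. On this event, $P=Q(SQ)^{-1}S$ is a projection with $PQ=Q$, and
\begin{equation}\label{eq:error}
X-X_0=-(I-P)N+Q(SQ)^{-1}Z .
\end{equation}
This is the decomposition used in \cite{msz}. A projection other than $0$ and $I$ satisfies $\specnorm{I-P}=\specnorm P$. Since $SS^*=n_1I$, this norm equals $\sqrt{n_1}/\sigma_{\min}(SQ)$. Part 1 follows.

For part 2, write the right side of \eqref{eq:error} as $-N+Q(SQ)^{-1}(SN+Z)$. Since $\E\|SN\|_F^2=r\|N\|_F^2$, Markov's inequality gives $\|SN\|_F\le\sqrt{r/\delta}\,\|N\|_F$ with probability at least $1-\delta$.

For part 3, use $(I-QQ^*)\tilde Y^*=0$ and $N=NV_0V_0^*$ to obtain
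\[
NV_0(\tilde SV_0)^*=-(I-QQ^*)\tilde Z^* .
\]
The matrix $(\tilde SV_0)^*$ has a right inverse of norm $1/\sigma_{\min}(\tilde SV_0)$, which gives the claim. \qed

\section{Conclusion}\label{sec:conclusion}

For sketch sizes up to $n/\log^{50}n$, two scrambled fast transforms asymptotically reproduce the Gaussian law of the small singular values on every fixed subspace, with zero or bounded oversampling. This supplies the estimate on $S$ needed to extend the robustness analysis of the double sketch method beyond Gaussian matrices.

Several questions remain. We have not optimized the logarithmic powers, and as stated they make the theorems uninformative at practical dimensions. The compactness argument gives no rate of convergence. A real version of Theorem \ref{thm:tail} would require a quantitative bound on the probability that $SU$ is singular. The regime in which $r$ is proportional to $n$, without padding, needs a different argument, because a single sign is then no longer a small perturbation. Finally, we have treated singular values only. The law of the recovery error for a particular input also depends on the singular vectors.

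\appendix
\section{Technical lemmas}

We state here the published results used above. In the first two lemmas, $V$ is an $n\times n$ unitary matrix with $|V_{ij}|\le\sqrt{2/n}$, and $\mathcal S$ is the set of unit vectors with at most $r$ nonzero entries.

\begin{lemma}[Restricted isometry, \cite{rv} and {\cite[Theorem 12.31]{fr}}]\label{lem:rip}
Let $j_1,\dots,j_m$ be independent and uniform on $\{1,\dots,n\}$, with $m\ge Cr\log^4n$. With probability at least $1-n^{-\log^3n}$,
\[
\frac12\le\frac nm\sum_{i=1}^m|(Vv)_{j_i}|^2\le\frac32\qquad\text{for all }v\in\mathcal S .
\]
\end{lemma}

\begin{lemma}[Suprema of chaos processes, \cite{kmr}]\label{lem:chaos}
Let $W$ be a fixed matrix with $n$ columns and $\specnorm W\le1$. Let $z$ be a vector of independent uniform signs in $\F$. For $b\ge1$,
\[
\Big\|\sup_{v\in\mathcal S}\|W\diag(Vv)z\|_2\Big\|_{L_b}\le C\Big(\sup_{v\in\mathcal S}\|W\diag(Vv)\|_F+\sqrt{\frac rn}\big(\log^2n+\sqrt b\big)\Big).
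\]
\end{lemma}

\begin{proof}
For any set $\mathcal A$ of matrices, \cite[Theorem 3.5(a)]{kmr} bounds the $L_b$ norm of $\sup_{H\in\mathcal A}\|Hz\|_2$ by
\[
C\Big(\gamma_2(\mathcal A,\specnorm\cdot)+\sup_{\mathcal A}\|H\|_F+\sqrt b\,\sup_{\mathcal A}\specnorm H\Big),
\]
where $\gamma_2$ is Talagrand's functional. For complex $z$, apply this to its real and imaginary parts. In our case, $\specnorm{W\diag(Vv)}\le\|Vv\|_\infty$ for every $v$, and $\|Vv\|_\infty\le\sqrt{2r/n}$ on $\mathcal S$. The entropy estimate of \cite{rv}, see also \cite[Section 4]{kmr}, gives $\gamma_2(\mathcal S,\|V\cdot\|_\infty)\le C\sqrt{r/n}\log^2n$.
\end{proof}

\begin{lemma}[Concentration for permutations, \cite{maurey}]\label{lem:maurey}
Suppose that a real function $f$ of a permutation of $n$ elements changes by at most $b$ under any transposition. For a uniformly random permutation,
\[
\Prob(|f-\E f|\ge t)\le2\exp\big(-ct^2/(nb^2)\big).
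\]
\end{lemma}

\begin{lemma}[Square Gaussian matrices, \cite{edelman} and {\cite[Theorem 1.1]{tv}}]\label{lem:edelman}
Let $t>0$. Over $\mathbb C$, $\pi_r(t)=e^{-t^2}$ for every $r$. Over $\mathbb R$, $\pi_r(t)\to e^{-t-t^2/2}$ as $r\to\infty$.
\end{lemma}

\end{document}
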